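# On Reversing Local Overfitting in Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive unmasking trains a masked diffusion model on the trajectories that its sampler will follow. When few tokens are revealed per step, one sequence drives many consecutive updates, the model overfits it locally, and held-out predictions degrade. We ask whether anything is actually lost. We introduce *replay sampling*, which reruns the optimizer at inference on guessed continuations, and the *leak* $R$, which measures how many hidden tokens reach a training prediction through the weights. For trajectories of $L$ one-token steps under a fixed policy, we prove that *i)* a stationary checkpoint determines the data distribution, whatever the architecture, optimizer and learning rate; *ii)* for $R<1$, replay sampling draws exactly from that distribution with at most $2L/(1-R)$ replays on average, which is impossible in general from the checkpoint's own predictions; and *iii)* the threshold is sharp. The cost stays polynomial at $R=1$, whereas for every leak profile with $R>1$, some denoisers force every sampler to make $2^{\Omega(L)}$ passes. For bounded networks with a tabular output bias, we also prove that replay sampling is consistent along the training run itself, at any constant learning rate.

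## 1 Introduction

Masked diffusion models (MDMs) write a response by filling in masked positions over several steps (Sahoo et al., 2024; Shi et al., 2024). Progressive unmasking (PU) trains them on the partial responses that the unmasking policy produces (Kim et al., 2026). Madeira et al. (2026) found that PU breaks down when it reveals as few tokens per step as inference does. Each response then stays in the batch for many updates and is temporarily memorized. They call this *local overfitting*, and avoid it by training on much coarser trajectories.

Their diagnosis evaluates the trained weights on unseen responses. It leaves a question unasked: **has a locally overfitted denoiser failed to learn the data distribution, or has it learned it in a form that the usual sampler cannot read?**

We show that the second alternative holds. During a training trajectory, the optimizer passes information from each step to the next, much as a hidden-state carry does. The denoiser adapts to this channel, and ordinary inference removes it. Restoring the channel looks circular, because the gradients depend on tokens that have not been generated yet. We prove that the circular equation has a unique solution, which is the data distribution, and we give an exact sampler for it (Sections 3.1 and 3.2).

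We then determine when this reversal is efficient. Existing guarantees for PU hold the weights fixed along a trajectory, so that no hidden token leaks. Efficient exact recovery extends to a leak of one token per step on average, and in the worst case no further (Section 3.3). Section 4 carries the guarantee over to training runs with a constant learning rate. All results are theoretical.

## 2 Background

**Notation.** We fix the prompt and omit it. A response $y\in\mathcal V^L$ has law $p^\star$, and $e_v$ is the one-hot vector of token $v$. A partially masked sequence $x$ has masked positions $\mathcal M(x)$ and masking ratio $t=|\mathcal M(x)|/L$. We write $y\succ x$ when $y$ agrees with the visible tokens of $x$, and $\mathrm{TV}$ for total variation distance.

**Training by progressive unmasking.** We study Algorithm 1 of Madeira et al. (2026) with one token per step, the case of greatest reuse. A response $y$ starts fully masked. At sequence $x$, the denoiser incurs the loss
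$$\frac1t\sum_{i\in\mathcal M(x)}-\log f_\theta^i(y^i\mid x).$$
A policy then selects a masked position, which receives its true token. After each window of $W$ steps, the optimizer updates the weights on the average loss of the window. The denoiser may also pass a hidden state between steps.

**Fixed and live policies.** A policy is *fixed* if it selects the next position deterministically from the tokens committed so far. Examples are left-to-right order and top-1 confidence under a frozen model. It is *live* if it reads the weights being trained.

Under a fixed policy, we identify each reachable sequence with the *word* of its tokens in reveal order. We write $p(\cdot\mid x)$ for the law of the next token and $z\sim p|x$ for a complete continuation of $x$. The first $k$ tokens of $z$ are $z_{\le k}$.

## 3 Characterizing What a Locally Overfitted Denoiser Retains

### 3.1 The Optimizer as a Second Carry

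A *checkpoint* $\theta$ is the state of training when a response enters: the weights, the optimizer state and the random seed. A *replay* of a candidate response runs the training loop on it, from a disposable copy of $\theta$. We allow a random checkpoint $\theta\sim\Pi$, such as one picked from a run. A single checkpoint is a special case.

**Definition 1 (Stationarity).** Replay $y\sim p^\star$ from an independent $\theta\sim\Pi$, and let $Q^i(\cdot\mid x)$ be the prediction made at position $i$ when the replay visits $x$. We call $\Pi$ *stationary* for $p^\star$ if
$$\mathbb E\big[\mathbf 1\{x\text{ is visited}\}\,\big(e_{y^i}-Q^i(\cdot\mid x)\big)\big]=0\qquad\text{for all }x\text{ and }i\in\mathcal M(x).\tag{3.1}$$

Up to a positive factor, this is the expected gradient update of a free bias on the logits at $(x,i)$. For a single checkpoint whose weights never move during a trajectory, it forces the denoiser to output the true posterior. In PU, however, $Q^i$ has already been trained on $y$.

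**A denoiser that keeps half the evidence.** Let a response consist of independent pairs of signs, revealed from left to right. The first sign $r$ of a pair is uniform, and the second copies it with error probability $\nu<1/2$. Put $\lambda=\log\frac{1-\nu}{\nu}$, and let $\sigma$ be the logistic function.

Give position $i$ the log-odds $b^i(x)+M^i$, trained by SGD with step $\eta$ and $W=1$. Consider the checkpoint with $M=0$ and $b^i(x)=0$, except that $b^i(x)=rb_i$ when $i$ is the second position of a pair whose first sign is visible. Before step $j$ of a replay, each masked position has $M^i=y^im_j$, where
$$m_0=0,\qquad m_{j+1}=m_j+\frac{\eta}{t_j}\,\sigma(-m_j),\qquad t_j=1-j/L.$$
In particular, $e^{m_j}\ge1+\eta j/2$. Condition (3.1) holds by symmetry wherever the posterior is uniform. Elsewhere it reads $(1-\nu)\,\sigma(-b_i-m_{i-1})=\nu\,\sigma(b_i-m_{i-1})$, whose solution is
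$$b_i=\frac\lambda2+\operatorname{arsinh}\Big(e^{-m_{i-1}}\sinh\frac\lambda2\Big).$$
Late in the response, this stationary checkpoint thus reports only half the true log-odds. The usual sampler turns a copy error of 1% into about 9%, and its KL divergence from $p^\star$ grows linearly in $L$.

**Nothing is lost.** In this example, $\nu$ can still be read from the stationarity equation. The same holds in general: *no checkpoint law is stationary for two different data distributions* (Theorem 1). This includes live policies that give every masked position a positive probability.

Reading the distribution requires more than the checkpoint's predictions. Two stationary checkpoints can make identical predictions on every input while their data distributions are almost disjoint (Corollary 1). No choice of temperature or decoding order is therefore a general remedy.

### 3.2 Train–Inference Alignment via Replay

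We now fix the policy. For words $x$ and $z$, let $q_\theta(\cdot\mid x,z)$ be the prediction for the next token at $x$, in a replay that supervises the tokens of $xz$ and drops all other positions from the loss. When $z$ is complete, this is a prediction from ordinary training. We write $q=\mathbb E_{\theta\sim\Pi}\,q_\theta$.

Stationarity then gives a fixed-point equation for the data distribution:
$$p^\star(\cdot\mid x)=\mathbb E_{z\sim p^\star|x}\;q(\cdot\mid x,z).\tag{3.2}$$
We measure departures from it by the *imbalance*
$$\delta=\sum_{j<L}\delta_j,\qquad \delta_j=\mathbb E_{x\sim p^\star,\,|x|=j}\;\mathrm{TV}\big(p^\star(\cdot\mid x),\ \mathbb E_{z\sim p^\star|x}\,q(\cdot\mid x,z)\big).$$

Equation (3.2) suggests guessing a continuation, training on it, predicting one token and discarding the guess. Each guessed token needs guesses of its own, so the cost depends on how far ahead one must look.

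**Definition 2 (Leak).** A sequence $1>\gamma_0\ge\gamma_1\ge\dots\ge0$ is a *leak profile* of $\Pi$ if
$$q_\theta(\cdot\mid x,z)\ \ge\ (1-\gamma_k)\,q_\theta(\cdot\mid x,z_{\le k})\tag{3.3}$$
coordinatewise, for $\Pi$-almost every $\theta$, every word $x$, every complete continuation $z$ and every $k<|z|$. The *leak* is $R=\sum_{k\ge0}\gamma_k$.

Thus supervising the hidden tokens beyond the next $k$ removes at most a fraction $\gamma_k$ of any predicted probability. The following procedure uses this to guess at most $R$ tokens per call on average.

> **Algorithm 1: Replay sampling.** Starting from the empty word $x$, append $\mathrm{Next}(x)$ to $x$ until $|x|=L$.
>
> $\mathrm{Next}(x)$:
> 1. Draw $\theta\sim\Pi$ and $U\sim\mathrm{Unif}(0,1)$. Let $z$ be empty and $a=0\in\mathbb R^{\mathcal V}$.
> 2. Replay to obtain $q_\theta(\cdot\mid x,z)$. Put $c=1$ if $|xz|=L$, and $c=1-\gamma_{|z|}$ otherwise. Let $a'=\max\{a,\ c\,q_\theta(\cdot\mid x,z)\}$ coordinatewise.
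> 3. If $U\le\|a'\|_1$, return a token drawn with probability proportional to $a'-a$.
> 4. Otherwise set $a\leftarrow a'$, append $\mathrm{Next}(xz)$ to $z$ using fresh randomness, and go to step 2.

**Why the threshold is one token.** The recursive calls form a branching process with mean offspring at most $R$. The next result shows that its critical point is a barrier for every algorithm (proofs in Appendices A and B).

**Proposition 1 (Informal).** *Consider PU under a fixed policy.*

1. *If $R<1$, replay sampling uses at most $2L/(1-R)$ replays on average and has TV error at most $\delta/(1-R)$. It is exact at stationarity.*
2. *If $R=1$, the same holds with $L/(1-\gamma_0)$ in place of $1/(1-R)$.*
3. *For every profile with $R>1$, some stationary checkpoints require $2^{\Omega(L)}$ denoiser passes to reach TV error $1/3$. Even with unlimited computation, an imbalance of $2^{-\Omega(L)}$ can make this accuracy impossible.*

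**When is the leak small?** Suppose that each prediction depends on the hidden tokens only through its own target, as in the example above. Then $\gamma_1=0$ and $R=\gamma_0<1$, *however strong the memorization is*. By (3.2), $p^\star(\cdot\mid x)$ is simply the stationary distribution of the matrix with rows $q(\cdot\mid x,v)$, $v\in\mathcal V$.

Small steps and long windows also help. Suppose there is no hidden-state carry, each logit is $\Lambda$-Lipschitz in the weights, and each update moves the weights by at most $\eta G$. Two replays then differ by at most $2\Lambda\eta G(\lceil L/W\rceil-1)$ in each logit, so we may take
$$R\le4\Lambda\eta GL\,(\lceil L/W\rceil-1).$$

### 3.3 Failure Modes at Large Leak

Above the threshold, equation (3.2) can amplify a perturbation as it travels from the end of the response to the beginning. Our construction gives each token a signal bit. The training prediction raises the probability of the current signal when it detects a later signal in the weights.

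In the distribution that solves (3.2), signals therefore spread backwards, and they multiply when $R>1$. A single hidden trigger of probability $2^{-\Omega(L)}$ then decides whether the first half of the response contains any signal. A sampler has to find out whether this trigger exists. The construction uses plain SGD, the loss of Section 2 and the top-1 policy.

The obstruction needs nonlinearity. For linear denoisers trained with the squared loss, $p^\star$ can be recovered with polynomially many replays, with no bound on the leak (Proposition 2).

## 4 From Stationary Checkpoints to Training Runs

A run with a constant learning rate need not converge, and replay sampling does not need it to. Take any network with bounded logits, trained by any optimizer. Add a table of output biases indexed by the partially masked sequence, trained by SGD. The table stands in for the unrestricted capacity assumed in existing guarantees for PU.

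Each table entry is proportional to the sum of its past residuals, and it grows at most like $\sqrt N$ over $N$ responses. The uniform law on the first $N$ checkpoints therefore has expected imbalance $O(N^{-1/2})$. Replay sampling from these checkpoints converges to $p^\star$ at that rate, for every window and every constant learning rate (Theorem 3). The leak affects only the constant and the sampling cost.

## 5 Related Work

**Trajectory-aware training.** PU is due to Kim et al. (2026). Rozonoyer et al. (2026) and Madeira et al. (2026) combine it with a carry trained across steps. We study the additional channel that the optimizer opens between those steps.

**Reusing samples.** Arnaboldi et al. (2024) show that a second gradient step on a sample sees its label through the weights, which can help feature learning. Prokhorenkova et al. (2018) identify a related prediction shift in boosting and remove it by changing training. We undo the shift at inference.

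**Optimization and lookahead at inference.** Dynamic evaluation trains on tokens already seen (Krause et al., 2018). Predictive normalized maximum likelihood refits on each candidate label (Fogel and Feder, 2018), and lookahead attention conditions on sampled futures (Du et al., 2023). Replay sampling has ingredients of all three, arranged to solve (3.2) exactly.

**Perfect sampling and self-consistency.** The envelopes in Algorithm 1 adapt the decomposition of Kalikow (1990) and Comets et al. (2002). Recursive samplers controlled by a branching process appear in Anand and Jerrum (2022). The threshold resembles the one for the hard-core model (Weitz, 2006; Sly, 2010). Resolving dependence on the future by a fixed-point distribution goes back to Deutsch (1991), and Bacon (2004) uses such fixed points to amplify rare witnesses. Appendix C discusses the closest results.

## 6 Conclusion

Local overfitting changes how a denoiser stores the data distribution, but at stationarity it erases none of it. The distribution can be recovered by keeping the optimizer in the sampling loop. Recovery is efficient and stable up to one leaked token per step, and can be neither beyond that point.

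**Limitations and Future Work.** We have not measured the leak of trained transformers, and it may well exceed one. Algorithm 1 needs a valid leak profile, and each replay costs up to $L$ forward and backward passes, so it is far slower than ordinary decoding. Theorem 3 uses a table and stored checkpoints, and its constant can be exponential in $L$. The positive results do not cover deterministic live policies, and the lower bound concerns worst-case denoisers. A natural next step is to distill the replay sampler into an ordinary denoiser.

## A Theory for replay sampling

**Setting.** We keep the notation of Sections 2 and 3. Theorem 1 allows a live policy. Everywhere else, the policy is fixed.

**Assumption 1 (Positivity).** Every prediction gives positive mass to every token. Moreover, there is a fixed policy $g$ such that, for every response $y$, the replay of $y$ visits each sequence on the $g$-trajectory of $y$ with positive probability.

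The second part holds if training follows $g$. It also holds if every masked position can be selected, as under top-1 selection with Gumbel noise.

**Theorem 1 (Identification).** *Under Assumption 1, a checkpoint law $\Pi$ is stationary for at most one distribution.*

*Proof.* We show that for each sequence $x$ reachable under $g$, there is a probability vector $\pi_x$ on $\{y\succ x\}$, depending only on the replays, with the following property: every $p$ satisfying (3.1) restricts on that set to a multiple of $\pi_x$. At the fully masked sequence, this is the theorem.

We use induction on $|\mathcal M(x)|$. The claim is trivial for complete sequences. Otherwise, let $g$ select position $i$ at $x$, and let $x_v$ be the result of writing $v$ there. By induction, the restriction of $p$ is $\sum_v c_v\pi_{x_v}$ for some coefficients $c_v$. Define
$$K(v,v')=\mathbb E\big[\mathbf 1\{x\text{ is visited}\}\,Q^i(v'\mid x)\big],\qquad y\sim\pi_{x_v},\quad\theta\sim\Pi.$$
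Every $y\succ x$ has $x$ on its $g$-trajectory, so $K(v,v')>0$ by Assumption 1. Equation (3.1) at $(x,i)$ becomes
$$\sum_v c_vK(v,v')=c_{v'}\sum_{v''}K(v',v'')\qquad\text{for all }v'.$$
Hence $c$ is an invariant measure of the irreducible continuous-time Markov chain with rates $K$. It is a multiple of that chain's unique stationary distribution $\bar c$. Take $\pi_x=\sum_v\bar c_v\pi_{x_v}$. ∎

For a leak profile $\gamma$, define
$$T_d=1+\sum_{k=0}^{d-1}\gamma_kT_{d-k}\quad(d\ge1),\qquad T=\max_{d\le L}T_d.\tag{A.1}$$
These equations have a unique finite solution because $\gamma_0<1$. Induction on $(1-\gamma_0)T_d=1+\sum_{k=1}^{d-1}\gamma_kT_{d-k}$ gives
$$T\le\frac1{1-R}\ \text{ if }R<1,\qquad T\le\frac L{1-\gamma_0}\ \text{ if }R\le1.$$

**Theorem 2 (Cost and accuracy).** *Let $\Pi$ have leak profile $\gamma$. Algorithm 1 terminates almost surely and uses at most $2LT$ replays in expectation. For every $p^\star$, its output law $\hat p$ satisfies*
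$$\mathrm{TV}(\hat p,p^\star)\le T\delta.$$
*In particular, $\hat p=p^\star$ if $\Pi$ is stationary for $p^\star$.*

*Proof.* **Cost.** When $|z|=k$, step 2 gives $\|a'\|_1\ge1-\gamma_k$. A call at length $j$ therefore starts a call at length $j+k$ only if $U>1-\gamma_k$.

Let $C_s(j)$ be the largest expected number of calls started at recursion depth less than $s$, over initial words of length $j$. Since calls use fresh randomness,
$$C_0(j)=0,\qquad C_{s+1}(j)\le1+\sum_{k<L-j}\gamma_kC_s(j+k).$$
By (A.1) and induction, $C_s(j)\le T_{L-j}$ for all $s$. By monotone convergence, each of the $L$ top-level calls generates at most $T$ calls in expectation, and so terminates. Each call makes one replay, plus one per child. This gives the bound $2LT$.

**Output law.** Let $\hat p(\cdot\mid x)$ be the law of $\mathrm{Next}(x)$. We may draw a complete continuation $z\sim\hat p|x$ in advance, independently of $(\theta,U)$, and supply its tokens when step 4 requests them.

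Let $a_k$ be the vector $a'$ computed from $z_{\le k}$, and put $a_{-1}=0$. By (3.3),
$$a_{-1}\le a_0\le\dots\le a_{|z|}=q_\theta(\cdot\mid x,z).$$
Given $(\theta,z)$, the call stops at $k$ with probability $\|a_k-a_{k-1}\|_1$. It therefore returns $v$ with probability $\sum_k\big(a_k(v)-a_{k-1}(v)\big)=q_\theta(v\mid x,z)$. Thus
$$\hat p(\cdot\mid x)=\mathbb E_{z\sim\hat p|x}\,q(\cdot\mid x,z).\tag{A.2}$$

**Accuracy.** Put $\varepsilon(x)=\mathrm{TV}(\hat p(\cdot\mid x),p^\star(\cdot\mid x))$, and let $\varepsilon_j$ be its mean over $x\sim p^\star$ of length $j$. Fix such an $x$. Let $P_k$ be the law of a continuation whose first $k$ tokens follow $p^\star$ and whose remaining tokens follow $\hat p$.

Given the first $k$ tokens $w$, the laws $P_k$ and $P_{k+1}$ are at TV distance $\varepsilon(xw)$. By (3.3), all the vectors $q(\cdot\mid x,z)$ with $z_{\le k}=w$ dominate one vector of mass $1-\gamma_k$. Any two of them are therefore within TV distance $\gamma_k$. Coupling the continuations gives
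$$\mathrm{TV}\big(\mathbb E_{P_k}q(\cdot\mid x,z),\ \mathbb E_{P_{k+1}}q(\cdot\mid x,z)\big)\le\gamma_k\,\mathbb E_w\,\varepsilon(xw).$$
Summing over $k$, using (A.2) and averaging over $x$ yields
$$\varepsilon_j\le\delta_j+\sum_{k<L-j}\gamma_k\,\varepsilon_{j+k}.$$
The tail sums $E_d=\sum_{j=L-d}^{L-1}\varepsilon_j$ then satisfy $E_d\le\delta+\sum_{k<d}\gamma_kE_{d-k}$. Since $\gamma_0<1$, induction gives $E_d\le T_d\delta$. Finally, coupling the two responses token by token gives $\mathrm{TV}(\hat p,p^\star)\le E_L\le T\delta$. ∎

**Theorem 3 (Constant learning rates).** *Let the logits at $(x,i)$ be the sum of a network output in $[-B,B]^{\mathcal V}$ and a table entry $b^i(x)$ that the network does not read. The network may use any carry and any optimizer. The table starts at zero and is trained by SGD with constant step $\eta>0$.*

*Run PU on $N$ independent responses, and let $\Pi$ be uniform on the $N$ checkpoints at which they enter. Let $\gamma$ be a deterministic sequence that is almost surely a leak profile of $\Pi$; the choice $\gamma_k=1-e^{-4B}$ always qualifies. Then*
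$$\mathbb E\,\mathrm{TV}(\hat p,p^\star)\le T\sqrt{\frac{2|\mathcal V|SL\,(1+W\ell_0/\eta)}{N}},$$
*where $\ell_0=2B+\log|\mathcal V|$ and $S$ counts the words of length less than $L$ with positive probability.*

*Proof.* A replay does not change the table entry at $x$ before reaching $x$. The logits of two replays at $x$ thus differ by at most $2B$ per coordinate, and the ratio of their probabilities is at least $e^{-4B}$. This gives the stated profile.

Fix a word $x$ of probability $p^\star(x)>0$. Let $b_n$ be the table entry of its next position when response $y_n$ enters. Then
$$b_{n+1}=b_n+\eta_x\Delta_n,\qquad\Delta_n=\mathbf 1\{y_n\succ x\}\big(e_{v_n}-\mathrm{softmax}(b_n+\phi_n)\big),$$
where $v_n$ is the target and $\phi_n$ is the network output. The constant $\eta_x\ge\eta/W$ accounts for the factor $1/t$ and the window average.

The function $F(b)=-\log\mathrm{softmax}(b+\phi_n)_{v_n}$ is convex and nonnegative. At every visit, it follows that $\langle b_n,\Delta_n\rangle\le F(0)-F(b_n)\le\ell_0$. Also $\|\Delta_n\|_2^2\le2$. Hence $\|b_n\|_2^2$ grows by at most $2\eta_x\ell_0+2\eta_x^2$ per visit, and
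$$\mathbb E\Big\|\sum_{n\le N}\Delta_n\Big\|_2^2=\frac{\mathbb E\|b_{N+1}\|_2^2}{\eta_x^2}\le2Np^\star(x)\,(1+W\ell_0/\eta).$$

Let $\bar\Delta_n$ be the mean of $\Delta_n$ given the run up to the $n$th checkpoint. Martingale differences are orthogonal, so $\mathbb E\|\sum_n(\Delta_n-\bar\Delta_n)\|_2^2\le2Np^\star(x)$. Moreover,
$$\frac1N\sum_n\bar\Delta_n=p^\star(x)\,\xi(x),\qquad\xi(x)=p^\star(\cdot\mid x)-\mathbb E_{z\sim p^\star|x}\,q(\cdot\mid x,z).$$
Together, these give $\mathbb E\,p^\star(x)\|\xi(x)\|_2\le2\sqrt{2p^\star(x)(1+W\ell_0/\eta)/N}$.

By Cauchy–Schwarz, $\delta\le\frac12\sqrt{|\mathcal V|}\sum_xp^\star(x)\|\xi(x)\|_2$. Since $\sum_xp^\star(x)=L$, we also have $\sum_x\sqrt{p^\star(x)}\le\sqrt{SL}$. Theorem 2 completes the proof. ∎

**Proposition 2 (Linear denoisers).** *Let the predictions $f^i_\theta(x)=\Phi^i(x)\theta\in\mathbb R^{\mathcal V}$ be trained by SGD with step $\eta$ on the squared distance to $e_{y^i}$. For all but finitely many $\eta$, the following holds. If $\Pi$ is stationary for $p^\star$ and has a finite mean, then the posteriors at any reachable $x$ of positive probability can be computed from $L|\mathcal V|+1$ replays with real-valued targets and one linear solve.*

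*Proof.* All responses $y\succ x$ share the trajectory up to $x$, and every update is affine in the weights and the targets. Stack the one-hot targets at the masked positions of $x$ into $e(y)$. The stacked predictions at $x$ then equal $F_\theta+A_\eta\,e(y)$.

Here $F_\theta$ is affine in $\theta$. The square matrix $A_\eta$ does not depend on $\theta$, is polynomial in $\eta$, and vanishes at $\eta=0$. By (3.1), the stacked posteriors $\pi$ satisfy
$$(I-A_\eta)\,\pi=F_{\mathbb E\theta}.$$
The polynomial $\det(I-A_\eta)$ equals $1$ at $\eta=0$, so it has finitely many roots, and there are finitely many $x$. Replaying from $\mathbb E\theta$, with $e(y)$ replaced by zero and by each basis vector, gives $F_{\mathbb E\theta}$ and $A_\eta$. ∎

**Scope of the bounds.** The proof of Theorem 2 uses only that trajectories are words over a finite alphabet. It therefore applies to $u$ tokens per step, with each revealed block as one letter. The imbalance then also contains the dependence within a block, and need not vanish at stationarity.

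## B Lower bounds

**Setting.** Let $\mathcal V=\{0,1\}^3$. We write each token as
$$y^i=(r_i,\ w_i,\ s_i\oplus r_{i-1}),\qquad r_0=0,$$
and call $r_i$ its *pad*, $w_i$ its *key* and $s_i$ its *signal*. Every prefix determines its own pads, keys and signals. The pads will make all masked positions except the next one uniform, so that their predictions reveal nothing.

Fix a profile with $\gamma_k=0$ for $k>D$, and put $\gamma_\infty=0$. For a possibly incomplete continuation $z$ of $x$, let $\tau(x,z)$ be the number of zero signals in $z$ before its first one. Put $\tau=\infty$ if there is no one. Let $\beta(x)\in(0,1)$ depend only on the length and the keys of $x$.

We define a prediction $q$ and a data law $p$. Under both, the first token is uniform. After a prefix $x$ of length $j\ge1$, the next pad and key are uniform, and independent of each other and of the next signal. The signal has the laws
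$$q(s_{j+1}=0\mid x,z)=(1-\beta(x))(1-\gamma_{\tau(x,z)}),\qquad p(s_{j+1}=1\mid x)=\alpha(x),\tag{B.1}$$
where
$$\frac{\alpha(x)}{1-\alpha(x)}=\frac1{1-\gamma_0}\Big(\frac{\beta(x)}{1-\beta(x)}+H(x)\Big),\qquad H(x)=\mathbb E_p\big[\gamma_{\tau(x,z)}\mid x,\ s_{j+1}=0\big].\tag{B.2}$$
Since $H(x)$ involves $\alpha$ only at longer prefixes, (B.2) defines $\alpha$ by backward induction.

**Lemma 1 (Realization).** *For every $\eta>0$, there is a carry-free denoiser with logits polynomial in its weights, and a checkpoint, with the following properties under SGD with step $\eta$ and $W=1$.*

1. *The top-1 policy, with ties broken by index, reveals from left to right.*
2. *Replays produce the predictions (B.1) and have leak profile $\gamma$.*
3. *The checkpoint is stationary for $p$, and its expected total update over a trajectory is zero.*

*Each forward or backward pass evaluates $\beta$ at most once.*

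*Proof.* The weights are $M\in\mathbb R^{L\times\mathcal V}$, and the checkpoint is $M=0$. At the fully masked sequence, position $i$ has logits $M^i$. The first update gives $M^i=\eta(e_{y^i}-\frac18\mathbf 1)$ at supervised positions and leaves $M^i=0$ elsewhere.

Choose a polynomial $\chi$ with $\chi(7\eta/8)=1$ and $\chi(0)=\chi(-\eta/8)=0$, whose derivative vanishes at all three points. After the first update, $\chi(M^i_v)$ indicates that position $i$ is supervised with token $v$.

Let $x$ be a visible prefix of length $j\ge1$. The vector $\log q(\cdot\mid x,z)$ depends only on the first $D+1$ tokens of $z$, so it is a function of at most $8(D+1)$ of these indicators. Extend this function by zero to the other binary patterns. Use its multilinear extension, evaluated at the numbers $\chi(M^i_v)$, as the logits of position $j+1$. Set all remaining logits to zero.

After the first update, every gradient vanishes because $\chi'$ does, so replays produce (B.1). All masked positions except the next one have the least possible confidence, which proves part 1.

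To check (3.3), first suppose that $z_{\le k}$ contains a signal equal to one. Then $z$ and $z_{\le k}$ give the same prediction. Otherwise $\tau(x,z)\ge k$. Passing from $z_{\le k}$ to $z$ then multiplies the probability of signal $0$ by at least $1-\gamma_k$, and does not lower that of signal $1$. This proves part 2.

Equation (B.2) rearranges to
$$1-\alpha=(1-\beta)\big[(1-\gamma_0)\,\alpha+(1-H)(1-\alpha)\big].$$
The right side is the mean of $q(s_{j+1}=0\mid x,z)$ over $z\sim p|x$. Hence (3.1) holds at position $j+1$ for $j\ge1$. It holds for $j=0$ because the first token is uniform.

By backward induction, $\alpha(x)$ depends only on the length and the keys of $x$. The pads are therefore independent of all keys and signals. For $i\ge j+2$, the hidden pad $r_{i-1}$ makes $y^i$ uniform given $x$, which matches the uniform prediction. This proves (3.1) everywhere. Only the first update is nonzero, and its mean is zero because every token is marginally uniform. ∎

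**Corollary 1 (Predictions alone do not suffice).** *For every $\gamma_0\in(0,1)$, there are two denoisers, each with a checkpoint of leak at most $\gamma_0$ that predicts the uniform distribution on every input. The checkpoints are stationary for laws whose TV distance tends to one as $L\to\infty$.*

*Proof.* Apply Lemma 1 with $\beta\equiv1/2$ to the zero profile and to $(\gamma_0,0,0,\dots)$. At $M=0$, the indicators encode the empty continuation, so both denoisers predict uniformly. By (B.2), the signals after the first are independent, with means $1/2$ and $1/(2-\gamma_0)$ respectively. The law of large numbers separates the two laws. ∎

**Theorem 4 (Above the threshold).** *Fix $\eta>0$ and a leak profile with $R>1$. There is $\kappa>0$ such that the following holds for all large $L$, with $n=\lfloor\kappa L\rfloor$. For each $A\subseteq\{0,1\}^n$, there are a denoiser and a checkpoint with this profile, stationary for a law $p_A$ under SGD with step $\eta$, such that:*

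1. *Any algorithm that accesses the denoiser through forward and backward passes, at weights and inputs of its choice, and samples within TV distance $1/3$ of $p_A$ whenever $|A|\le1$, needs at least $2^n/4$ passes in expectation on some instance.*
2. *If $|A|=1$, the checkpoint built for $\emptyset$ has imbalance at most $2^{-n}$ for $p_A$, although $\mathrm{TV}(p_A,p_\emptyset)=1-o(1)$.*
3. *If $A$ is given as the set of solutions of a Boolean formula, a polynomial-time sampler with TV error $1/3$ would imply $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* Choose $D$ with $\sum_{k\le D}\gamma_k>1$, and replace the later terms by zero. This only strengthens (3.3). Since $\gamma_0<1$, we have $D\ge1$ and $\gamma_1>0$. Put
$$C=\frac{D+2}{1-\gamma_0},\qquad\zeta=(2C)^{-L}.$$
Call $x$ *marked* if $|x|=L-1$ and $(w_{L-n},\dots,w_{L-1})\in A$. Apply Lemma 1 with $\beta=1/2$ on marked prefixes and $\beta=\zeta$ elsewhere.

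By backward induction, $\alpha(x)$ depends only on $|x|$ and on the keys of index at least $L-n$. For $1\le j<L-n$, it thus equals a constant $\alpha_j$ on prefixes of length $j$. Let $\mathcal E$ be the event that one of $s_2,\dots,s_{\lfloor L/2\rfloor}$ equals one.

**Without a mark.** If $A=\emptyset$, then $\alpha(x)=\alpha_j$ at every length. With $\alpha_j=0$ for $j\ge L$, equation (B.2) gives
$$\alpha_j\le\frac{2\zeta+\sum_{k=1}^D\alpha_{j+k}}{1-\gamma_0}.$$
By induction, $\alpha_j\le\zeta C^{L-j}\le2^{-L}$. Hence $p_\emptyset(\mathcal E)\le L2^{-L}$.

**A mark leaves a small trace.** Suppose $w^\star\in A$. Let $\alpha_j^\star$ be the value of $\alpha$ on prefixes of length $j$ whose keys are consistent with $w^\star$. By (B.2), $\alpha^\star_{L-1}\ge1/2$.

At a shorter consistent prefix, the next key stays consistent with probability at least $1/2$, so $H\ge\gamma_1\alpha^\star_{j+1}/2$. Since $H\le1$, equation (B.2) also gives $\alpha\ge H/2$. Therefore $\alpha_j^\star\ge(\gamma_1/4)\,\alpha^\star_{j+1}$, and
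$$\alpha_j\ge(\gamma_1/4)^{L-j}\qquad(1\le j<L-n).\tag{B.3}$$

**The trace is amplified.** For $j<L-n-D$, the signals $s_{j+2},\dots,s_{j+D+1}$ are independent of the past and of each other, with means $\alpha_{j+1},\dots,\alpha_{j+D}$. Since $\gamma$ is nonincreasing, $H$ is nondecreasing in each of these means. Thus $\alpha_j\ge\psi(\min_{1\le k\le D}\alpha_{j+k})$, where the nondecreasing function $\psi$ is defined by
$$\frac{\psi(a)}{1-\psi(a)}=\frac1{1-\gamma_0}\sum_{k=1}^D\gamma_k\,a(1-a)^{k-1}.$$
The hypothesis $R>1$ enters here:
$$\psi(0)=0,\qquad\psi'(0)=\frac{\gamma_1+\dots+\gamma_D}{1-\gamma_0}>1.$$
So there are $\rho>1$ and $c\in(0,1)$, depending only on $\gamma$, with $\psi(a)\ge\rho\min(a,c)$ on $[0,1]$.

For $j\le L-n-D$, put $\mu_j=\min(c,\alpha_j,\dots,\alpha_{j+D-1})$. We have shown that $\alpha_{j-1}\ge\rho\mu_j$. It follows that $\mu_{j-1}\ge\mu_j$, and then that $\mu_{j-D}\ge\min(c,\rho\mu_j)$.

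By (B.3), $\mu_{L-n-D}\ge c\,(\gamma_1/4)^{n+D}$. Hence $\mu_j$ reaches $c$ within $D\lceil(n+D)\log_\rho(4/\gamma_1)\rceil$ further backward steps. For small $\kappa$ and large $L$, this gives $\alpha_j\ge c$ for all $1\le j\le L/2$. Therefore
$$p_A(\mathcal E)\ge1-(1-c)^{\lfloor L/2\rfloor-1},$$
and $\mathrm{TV}(p_A,p_\emptyset)=1-o(1)$ uniformly over nonempty $A$.

**Conclusions.** Each pass tests at most one string for membership in $A$. Suppose an algorithm makes $N$ passes in expectation when $A=\emptyset$. Some $w^\star$ is then tested with probability at most $N2^{-n}$. The runs for $\emptyset$ and $\{w^\star\}$ agree until $w^\star$ is tested, so their outputs are within TV distance $N2^{-n}$. Accuracy $1/3$ on both forces $N2^{-n}\ge1/3-o(1)$, which proves part 1.

The predictions built for $\emptyset$ and for $A$ differ only at marked prefixes. When $|A|=1$, these have probability $2^{-n}$ under $p_A$, which proves part 2.

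For part 3, the denoiser has a description of size polynomial in the formula and in $L$. Testing whether one sample lies in $\mathcal E$ decides satisfiability with error at most $1/3+o(1)$. ∎

## C Relation to the closest work

**PUMA and PUMBA: from fixed weights to moving weights.** Kim et al. (2026) prove that PU preserves the minimizer of the MDM loss when the policy reads only visible tokens. Madeira et al. (2026) bound the effect of truncating the gradient, with all windows evaluated at the same weights. They note that this differs from their algorithm, which updates after every window. Both analyses concern $R=0$. We keep the intermediate updates, extend efficient exact recovery to $R\le1$, and show that this range cannot be enlarged.

**Perfect simulation: from the past to the future.** Comets et al. (2002, Theorem 4.3) simulate chains whose transitions depend on the past. With $\gamma_k$ bounding the influence of tokens more than $k$ steps back, their condition is $\sum_m\prod_{k\le m}(1-\gamma_k)=\infty$. It holds for every finite $R$, because different calls share the same past. In (3.2), the dependence is on the future and the unknown law appears on both sides. Each call needs its own guess, which creates the threshold at $R=1$.

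**Denoising autoencoders: from conditionals to mean residuals.** Bengio et al. (2013) recover the data law as the stationary distribution of corruption followed by reconstruction. Here the optimizer plays the part of the corruption. Their argument needs the reconstruction to approach the true conditional given the corrupted input. Theorem 1 needs only the mean residuals to vanish, one position at a time.

**Gradient equilibrium: from debiasing to sampling.** Angelopoulos et al. (2025) show that online gradient descent with a constant step can drive time-averaged residuals to zero, and use this to debias black-box predictors. The telescoping argument in Theorem 3 follows their idea. Theorem 2 turns this control of residuals into a total variation guarantee for generated responses, even though the predictor was trained on the tokens it predicts.
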